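# THE NUMBER OF POSSIBLE FEATURES OF A SET OF PATTERNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that each of $M$ patterns on a retina of $N$ points is a union of at most $f$ unknown features, and that the smallest feature is at least $f^\gamma$ times as large as the largest overlap of two features. The patterns need not determine such features, and we ask how many possibilities they leave. Fix $\gamma>1$, a sufficiently large $f$, and the bounds on size and overlap, and identify features that lie in the same patterns. There are then at most $f^2(M+1)^r$ possible features, where $r=\lfloor\gamma/(\gamma-1)\rfloor$. This exponent is attained for infinitely many $f$.

For each fixed $\gamma>1$ and every $f\ge2$, the proof gives a deterministic polynomial-time algorithm. If $K$ such features exist, it reconstitutes the patterns exactly from at most $K(1+\ln MN)$ features. For each $\gamma<1$, it is NP-hard to come within a certain fixed power of $MN$ of $K$.

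## I INTRODUCTION

### A. FEATURES THAT OVERLAP

The first layer of a learning machine can be organized by matching one threshold element, or *associator*, to each of a few *features* whose unions form the input patterns. Block, Nilsson, and Duda [1] posed the problem of finding the fewest features. Their sequential algorithm recovers $K$ suitably normalized features when a threshold $\theta$ satisfies

$$\tfrac12K(K-1)N_{\max}<\theta\le N_{\min}-(K-1)N_{\max}.\tag{1}$$

Here $N_{\min}$ is the size of the smallest feature and $N_{\max}$ is the largest overlap of two features.

Condition (1) is severe. The $2n$ horizontal and vertical bars of an $n\times n$ retina violate it for every $n\ge2$. It charges for all $K$ features, although each pattern may use only a few. We shall compare the overlap with the number $f$ of features in one pattern.

### B. AN EXAMPLE OF AMBIGUITY

Label sixteen retinal points by pairs $(x,y)$ of two-bit vectors. Take as patterns the 24 solution sets of the equations $u\cdot y=v\cdot x+\kappa\pmod 2$ with $u\ne0$. Each of the 64 affine maps from $x$ to $y$ has a graph of four points.

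These graphs fall into four groups of sixteen. Within a group, two graphs share at most one point, and every pattern is the union of two graphs. No fewer than sixteen features will do (see Appendix A). Thus there are four equally good answers, and no two of them have a feature in common.

One may still hope to list every feature that could be right, and then choose from the list. Whether this is practical depends on the length of the list.

### C. EARLIER WORK

The problem of [1] is now called *set basis*, *Boolean rank*, or *biclique cover*. Chalermsook, Heydrich, Holm, and Karrenbauer [2] proved that it is NP-hard to approximate within $(M+N)^{1-\eta}$ for every $\eta>0$.

Balcan, Blum, and Vempala [3] obtained a logarithmic approximation when each feature has an *anchor set* of bounded size, that is, a subset whose presence in a pattern implies the presence of the feature. We follow their plan of listing features and then covering. Our features need not have bounded anchor sets (Appendix A, Part 1).

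Arora, Ge, and Moitra [4] learn nearly orthogonal real features from randomly composed patterns. Lin and Xu [5] characterize uniqueness of Boolean features when every distinguishable combination of them occurs. We assume nothing about which combinations occur. Abo Khamis, Gilbert, Ngo, and Rudra [6] bound lists of representations in terms of *known* features.

The closest counting arguments concern overlapping communities [7, 8] and use sampling. When all features have the same size, that method applies here. A random sample of $\lceil\log(2M)/((\gamma-1)\log f)\rceil$ points of a feature identifies the patterns containing it with probability at least $1/2$. Guessing the sample inside a pattern gives a randomized algorithm and the unrounded exponent $\gamma/(\gamma-1)$. We do not claim this as new.

### D. STATEMENT OF THE PROBLEM

Given only bounds on the size, the overlap, and the number of features in a pattern, how many different features can account for one set of patterns?

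We determine the exact exponent of $M$ for large $f$. It is the *integer part* of the exponent given by sampling, and it is the same for features of arbitrary sizes. It therefore changes only when $N_{\min}/N_{\max}$ passes

$$f^2,\quad f^{3/2},\quad f^{4/3},\quad f^{5/4},\ \dots$$

We also show that, unless P = NP, the limit of these exponents marks the boundary of efficient approximation.

## II MATHEMATICAL FORMULATION

### A. TYPES AND CANDIDATES

The *patterns* are $M$ distinct nonempty subsets of a retina of $N$ points. A *set of features* is a collection of nonempty sets, each lying in some pattern, such that every pattern is a union of some of them. It is *minimal* if no set of features has fewer members.

The *signature* $\Sigma(X)$ of a set $X$ is the collection of patterns containing $X$. The *hull* of $X$ is their intersection. A feature is *normalized* if it equals its hull. As observed in [1], replacing features by their hulls gives another set of features. This may greatly increase the overlaps, so we do not assume that features are normalized.

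Let $f\ge2$ and $a\ge1$ be integers, and let $b>0$. A set of features has **type $(f,a,b)$** if

1. every pattern is a union of at most $f$ features;
2. every feature has at least $a$ points; and
3. two distinct features have at most $b$ points in common.

It has **separation $\gamma$** if it has some type with $a/b\ge f^\gamma$. A **candidate** of type $(f,a,b)$ is the hull of a member of some set of features of that type.

### B. THE NUMBER OF CANDIDATES

**Theorem 1.** *Let $t$ be a positive integer.*

*(a) If $a/b>16f^{1+1/t}$, there are at most $f^2(M+1)^t$ candidates of type $(f,a,b)$.*

*(b) If $a/b>f^{1+1/t}$, at most $C(M+1)^t$ candidates of type $(f,a,b)$ come from sets in which every feature has exactly $a$ points. Here $C$ depends only on $f$, $t$, and $a/b$.*

*(c) Let $f=q^t$, where $q$ is a prime power. For arbitrarily large $M$, there are $M$ patterns with at least $(M/2f)^{t+1}$ candidates of one type $(f,a,b)$ with $a/b=f^{1+1/t}$. Each of these candidates belongs to a minimal set of that type, whose features are normalized and have exactly $a$ points.*

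Fix $\gamma>1$ and put $r=\lfloor\gamma/(\gamma-1)\rfloor$. Then $\gamma>1+1/r$, so part (a) gives at most $f^2(M+1)^r$ candidates when $a/b\ge f^\gamma$ and $f$ is large. If $r\ge2$, then $\gamma\le1+1/(r-1)$, so part (c) shows that $r$ cannot be lowered. If $r=1$, disjoint patterns show the same.

### C. FINDING FEW FEATURES

In the next two theorems the patterns are assumed to have a set of features of separation $\gamma$, and $K$ is the size of the smallest such set. An algorithm receives only the patterns and may return any set of features.

**Theorem 2.** *For every fixed $\gamma>1$, a deterministic polynomial-time algorithm finds a set of at most $K(1+\ln MN)$ features.*

**Theorem 3.** *Suppose that $\mathrm P\ne\mathrm{NP}$.*

*(a) For every $0<\gamma<1$ there is an $\eta>0$ such that no polynomial-time algorithm always finds a set of at most $(MN)^\eta K$ features.*

*(b) For $\gamma=2$, no polynomial-time algorithm always finds a set of at most $K$ features, even when $f=2$.*

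*Both statements hold even if the $K$ features are normalized and form a minimal set.*

Theorems 1(c) and 3 are proved in Appendix A.

## III ALGORITHMS

### A. THE THRESHOLD CONDITION

We need only two consequences of small overlap. Both adapt arguments of [1], with $f$ in place of $K$.

**Lemma 1.** *Consider a set of features of type $(f,a,b)$.*

*(a) A pattern that does not contain a feature $F$ meets it in at most $fb$ points.*

*(b) Let a pattern $P$ be the union of features $F_1,\dots,F_k$, with $k\le f$. Let $A$ be the intersection of $P$ with any patterns. Then the $F_i$ that are not contained in $A$ cover at most $f^2b$ points of $A$.*

*Proof.* In (a), the pattern is a union of at most $f$ features other than $F$. In (b), each such $F_i$ fails to lie in one of the intersected patterns, so $|F_i\cap A|\le fb$. ∎

If $a>f^2b$ and the features are normalized, part (b) shows that they are exactly the inclusion-minimal intersections of patterns having more than $f^2b$ points. They are then unique. Our concern is mainly with smaller ratios $a/b$.

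### B. CUTTING A PATTERN INTO PATCHES

A small feature may occupy a negligible part of a pattern. We therefore begin by cutting the pattern into a few pieces, each of which can be handled as a whole. Call a set a **$\Lambda$-patch** if every pattern either contains it or meets it in at most $\Lambda$ points.

The one-associator rule of [1] finds patches. Start with $R=P$. Match an associator $C$ to $R$, and present each pattern $Q$ once, replacing $C$ by $C\cap Q$ whenever $|C\cap Q|>\Lambda$. Record the final $C$, remove it from $R$, and repeat until $R$ is empty.

**Lemma 2.** *This procedure partitions $P$ into $\Lambda$-patches. If a set of features of type $(f,a,b)$ exists and $\Lambda=f^2b$, there are at most $f$ patches.*

*Proof.* The final $C$ is nonempty. It lies in every pattern that activated the associator and meets every other pattern in at most $\Lambda$ points. This proves the first statement.

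Write $P=F_1\cup\dots\cup F_k$ with $k\le f$. It suffices to show that each round removes the last remaining points of some $F_i$. If $|R|\le\Lambda$, the round removes all of $R$. Otherwise $|C|>\Lambda$ and $C=R\cap A$, where $A$ is the intersection of $P$ with the activating patterns. By Lemma 1(b), some $F_i\subseteq A$ meets $C$. All remaining points of this $F_i$ are removed. ∎

### C. A BRANCHING ALGORITHM

Fix a pattern $P$, an integer $a\ge1$, and a number $0<\delta<1$. A **target** is a set $T\subseteq P$ of exactly $a$ points such that every pattern either contains $T$ or meets it in at most $\delta a$ points. If $fb\le\delta a$, Lemma 1(a) gives the following fact.

> Any $a$ points of a feature $F\subseteq P$, from any set of type $(f,a,b)$, form a target with the same signature as $F$.

We shall list the signatures of all targets by guessing, pattern by pattern, whether the pattern contains the target. An associator with real weights guides the guesses. Its multiplicative updates are of the kind introduced by Littlestone [9].

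A **schedule** for $\delta$ consists of numbers $\epsilon,\tau\in(0,1)$, $c>0$, and $0<p_0<p_1<1$, together with a multiplier $\lambda=\lambda(p)\in(0,1)$ for each $p_0<p\le1$. Writing

$$g_+(p)=p+\epsilon(1-p),\qquad g_-(p)=(1-p+\lambda p)\lambda^{-\delta},\tag{2}$$

we require that

$$\begin{aligned}
g_+(p)&\le\tau &&(0\le p\le p_0),\\
g_+(p)^c+g_-(p)^c&\le1 &&(p_0<p<p_1),\\
g_-(p)&\le\tau &&(p_1\le p\le1).
\end{aligned}\tag{3}$$

**Lemma 3.** *(a) If $\delta<1/16$, there is a schedule with $\epsilon=\delta$, $\tau=16\delta$, and $c=2$.*

*(b) For any $\delta<\tau<1$, there is a schedule with that value of $\tau$.*

The algorithm starts from a partition of $P$ into $n_1$ single points and $n_2$ $\Lambda$-patches. Both are called *units*. A point has *bulk* 1. A patch, whatever its size, has bulk

$$L=\max(a,\Lambda/\epsilon).\tag{4}$$

A *state* consists of disjoint units with positive weights, and of answers YES or NO for some of the patterns. Initially all weights are 1 and no pattern is answered. The *mass* of a unit is its bulk times its weight. Let $W$ be the total mass, and let $p(Q)$ be the fraction of it carried by units contained in $Q$.

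Answering a pattern $Q$ changes the state as follows.

- **YES.** Delete the single points outside $Q$. Replace each patch $C\not\subseteq Q$ by the single points of $C\cap Q$, each with the weight of $C$.
- **NO.** With $\lambda=\lambda(p(Q))$, multiply the weights of the units contained in $Q$ by $\lambda$. Then multiply all weights by $\lambda^{-\delta}$.

Each state is processed by the first of these rules that applies.

1. If $W<a$, discard the state.
2. If some unanswered pattern $Q$ has $p_0<p(Q)<p_1$, choose one. Form two successors by answering it YES and NO.
3. *Report* the collection of all patterns answered YES and all unanswered patterns with $p(Q)\ge p_1$. Then form one successor for each unanswered $Q$, by giving it the answer that contradicts the report.

**Lemma 4.** *Let $s\ge1$ satisfy $n_1+n_2L\le sa$. The algorithm reports the signature of every target. It makes at most*

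$$B(s)=s^c(M+1)^{\lfloor\log s/\log(1/\tau)\rfloor}\tag{5}$$

*reports, and at most $(M+1)B(s)$ states survive Rule 1.*

Lemmas 3 and 4 are proved in Appendix B. The reason for the integer part in (5) is simple. The total cost of the two-way branchings does not depend on $M$. Only Rule 3 costs a factor of $M$, and each use of it multiplies the mass by at most $\tau$.

### D. COUNTING THE CANDIDATES

*Proof of Theorem 1(a).* Fix one set of features of type $(f,a,b)$; if none exists, there is nothing to prove. Write a pattern $P$ as $F_1\cup\dots\cup F_k$ with $k\le f$. By Lemma 1(a), the nonempty sets among

$$F_1,\quad F_2\setminus F_1,\quad F_3\setminus(F_1\cup F_2),\ \dots$$

are $fb$-patches that partition $P$.

Put $\delta=fb/a<f^{-1/t}/16$ and use Lemma 3(a). Then $L=a$, and we may take $s=f$. Since $\tau<f^{-1/t}$, the exponent of $M+1$ in (5) is at most $t-1$. Thus the features inside $P$, from *all* sets of this type, have at most $f^2(M+1)^{t-1}$ signatures. A signature determines the hull, and there are $M$ choices of $P$. ∎

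*Proof of Theorem 1(b).* If such a set exists, every pattern has at most $fa$ points. Start from single points, with $s=f$ and $\delta=fb/a$. Use Lemma 3(b) with $\delta<\tau<f^{-1/t}$. The same count gives $C=f^c$. ∎

### E. SELECTION OF THE THRESHOLD AND THE FEATURES

*Proof of Theorem 2.* By lowering $\gamma$ slightly, we may assume that it is rational. We first build a list that contains the hulls of the $K$ features.

Enter the hull of every point that lies in a pattern. If the $K$ features are disjoint, each has the same signature as any of its points, and this is enough.

Otherwise the features have a type $(f,a,b)$ in integers, with $b\ge1$ and $f^\gamma b\le a\le N$. Try every such triple with every pattern $P$. Cut $P$ into patches with threshold $\Lambda=f^2b$, and abandon the trial if more than $f$ patches result. By Lemma 2, the true triple is never abandoned. Now run the branching algorithm, distinguishing two cases.

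*Case (a): $f^{\gamma-1}\ge256$.* Use Lemma 3(a) with $\delta=fb/a\le f^{1-\gamma}$. Then $L=fa$ and $\tau\le f^{(1-\gamma)/2}$. We may take $s=f^2$, so

$$B(s)\le f^4(M+1)^{4/(\gamma-1)}.$$

*Case (b): $f^{\gamma-1}<256$.* Use one fixed rational $\delta\in[2^{1-\gamma},1)$ and one fixed schedule from Lemma 3(b). Then $fb\le\delta a$ and $L\le fa/\epsilon$. We may take $s=f^2/\epsilon$, which is bounded in terms of $\gamma$.

In both cases $B(s)$ is polynomial in $M$ and $N$, as is the work per state (Appendix B, Part 4). Enter the intersection of every nonempty reported collection. By Lemma 4, the list now contains the $K$ hulls.

Call $(x,P)$ an *incidence* if $x\in P$, and say that a set $A$ *covers* it if $x\in A\subseteq P$. Sets that cover all incidences reconstitute all patterns. There are at most $MN$ incidences, and $K$ listed sets cover them. The greedy rule, which repeatedly takes a set covering the most uncovered incidences, therefore uses at most $K(1+\ln MN)$ sets [10]. ∎

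## IV CONCLUDING COMMENTS

Beyond the point where the features cease to be unique, their ambiguity grows in whole powers of the number of patterns. It remains polynomial at every fixed separation greater than one, and this is enough to reconstitute the patterns economically.

Several questions remain open. We have not settled approximation at $\gamma=1$, where the list can have superpolynomial length (Appendix A, Part 1). We do not know whether the factor 16 in Theorem 1(a) can be removed, or whether the logarithm in Theorem 2 can be replaced by a constant. Finally, the features returned by Theorem 2 are few, but they are not guaranteed to have small overlaps themselves.

## APPENDIX A

## PATTERN SETS WITH MANY CANDIDATES

Define the *area* of a set $X$ to be $|X|\,|\Sigma(X)|$. It is the number of incidences that $X$ covers.

### Part 1. Proof of Theorem 1(c)

Put $r=t+1$, let $n\ge r$, and write

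$$m=\frac{q^r-1}{q-1}<2q^{r-1}=2f.$$

The retina consists of the pairs $(x,y)\in\mathbb F_q^n\times\mathbb F_q^r$. The patterns are the hyperplanes

$$H(u,v,\kappa)=\{(x,y):u\cdot y=v\cdot x+\kappa\},\qquad u\ne0.\tag{A-1}$$

Proportional triples give the same pattern, so $M=mq^{n+1}$. Each pattern has $q^{n+r-1}$ points, so there are $mq^{2n+r}$ incidences.

For an $r\times n$ matrix $A$ and a vector $d\in\mathbb F_q^r$, let $G(A,d)$ be the graph $\{(x,Ax+d)\}$. It has $q^n$ points, and

$$G(A,d)\subseteq H(u,v,\kappa)\quad\Longleftrightarrow\quad A^{\mathsf T}u=v\ \text{ and }\ u\cdot d=\kappa.\tag{A-2}$$

These patterns intersect in $G(A,d)$, so every graph is its own hull.

We use a standard rank-metric code [11]. Identify $\mathbb F_q^n$ with the field of $q^n$ elements. For each element $z$, take the first $r$ rows of the matrix of multiplication by $z$. This gives a linear space $\mathcal D$ of $q^n$ matrices whose nonzero members all have rank $r$. For a coset $\mathcal E$ of $\mathcal D$ in the space of all $r\times n$ matrices, put

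$$\mathcal F_{\mathcal E}=\{G(A,d):A\in\mathcal E,\ d\in\mathbb F_q^r\}.$$

For $u\ne0$, the map $A\mapsto A^{\mathsf T}u$ is injective on $\mathcal E$, and hence is a bijection onto $\mathbb F_q^n$. By (A-2), every pattern contains exactly $q^{r-1}$ members of $\mathcal F_{\mathcal E}$, all with the same $A$. They are disjoint, and by counting points they fill the pattern.

Two members with different matrices meet in $q^{n-r}$ points, since the difference of the matrices has rank $r$. Thus $\mathcal F_{\mathcal E}$ is a set of $q^{n+r}$ normalized features of type $(q^{r-1},q^n,q^{n-r})$. For this type, $a/b=q^r=f^{1+1/t}$.

**Lemma 5.** *For the patterns (A-1), every nonempty set $X$ has area at most $mq^n$.*

*Proof.* Let $V$ be the space of pairs $(u,v)$ for which $u\cdot y-v\cdot x$ is constant on $X$, and let $k=\dim V$. Then $|X|\le q^{n+r-k}$. At least $q^{k-r}$ members of $V$ have $u=0$. The patterns containing $X$ correspond to the other members, up to scalar multiples. Hence

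$$|\Sigma(X)|\le\frac{q^k-q^{k-r}}{q-1}=mq^{k-r}.$$

Multiplying the two bounds proves the lemma. ∎

Covering all incidences therefore takes at least $q^{n+r}$ features, and every $\mathcal F_{\mathcal E}$ is minimal. Every graph belongs to some $\mathcal F_{\mathcal E}$. The number of graphs is

$$q^{r(n+1)}=(M/m)^r\ge(M/2f)^{t+1}.$$

Letting $n$ grow completes the proof. ∎

We note two further properties. First, $q=2$ and $n=r$ give $a/b=2f$ and $M<2^{2r+1}$, with more than $M^{r/2}$ candidates. This is superpolynomial in $M$.

Second, any $n$ points of $G(A,d)$ satisfy some equation $v\cdot x=\kappa$ with $v\ne0$. For $u\neq0$, the pattern $u\cdot(y-Ax-d)=v\cdot x-\kappa$ contains these points but not the graph. Anchor sets therefore need more than $n$ points, even though $f$ and $a/b$ do not depend on $n$.

### Part 2. Proof of Theorem 3(a)

Take arbitrary *base patterns*, $M_0$ in number, on $N_0\ge2$ points. Let $B_1,\dots,B_{K_0}$ be a minimal set of features for them, which we may take to be normalized. Then $K_0\le N_0$.

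Put $h=\lceil2/(1-\gamma)\rceil$ and choose a prime $q$ with $N_0^h\le q\le2N_0^h$. Use Part 1 with $n=r=2$. On the product of the two retinas, form all patterns $P\times H$, where $P$ is a base pattern and $H$ is one of the patterns (A-1). This takes polynomial time and needs no knowledge of the $B_k$.

There are $q^2\ge K_0$ cosets of $\mathcal D$. Choose distinct cosets $\mathcal E_1,\dots,\mathcal E_{K_0}$, and consider the $K_0q^4$ sets

$$B_k\times G,\qquad G\in\mathcal F_{\mathcal E_k}.\tag{A-3}$$

Each is its own hull and has at least $q^2$ points. Each pattern $P\times H$ is a union of at most $N_0q$ of them. Two distinct sets (A-3) have distinct planes as second factors, so they meet in at most $N_0q$ points.

The sets (A-3) are thus features of type $(N_0q,\,q^2,\,N_0q)$. Since $q^{1-\gamma}\ge N_0^2$, we have $q/N_0\ge(N_0q)^\gamma$, and they have separation $\gamma$.

Conversely, suppose that $K'$ features are given for the product patterns. We use the fractional-cover argument for products [12]. Replace each feature by the product $B\times X$ of its two projections, which lies in the same patterns. For each incidence $(z,H)$ of Part 1, collect the sets $B$ for which $z\in X\subseteq H$.

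Each collection is a set of features for the base patterns. Indeed, if $\xi\in P$, then $(\xi,z)$ lies in some $B\times X\subseteq P\times H$. This $B$ is collected, and $\xi\in B\subseteq P$.

By Lemma 5, each feature contributes to at most $mq^2$ of the $mq^6$ collections. The smallest collection, which can be found in polynomial time, therefore has at most $K'/q^4$ members.

It follows that (A-3) is minimal and $K=K_0q^4$. It also follows that $K'\le\alpha K$ yields at most $\alpha K_0$ features for the base patterns. Since $MN$ is polynomial in $M_0+N_0$, a sufficiently small $\eta$ gives $(MN)^\eta\le(M_0+N_0)^{1/2}$. Approximation of the base problem within that factor is NP-hard [2]. ∎

### Part 3. Proof of Theorem 3(b)

It is NP-complete to decide whether the edge set $E$ of a tripartite graph can be partitioned into triangles [13]. Given such a graph, identify its vertices with distinct elements of the smallest field of characteristic two that is large enough.

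Let the retina be the set of polynomials of degree less than 12 over this field. Its size $N$ is polynomial in the number of vertices. For a vertex $i$, let $x_i$ be the first binary coordinate of the polynomial's value at $i$. By interpolation, any twelve of the $x_i$ are independent uniform bits on the retina.

For an edge $e=ij$, put $y_e=x_i+x_j\pmod2$. The bits $y_e$ belonging to a forest of at most six edges are independent and uniform. The patterns are the sets $\{y_e=0\}$ and $\{y_e=1\}$, for $e\in E$. There are $|E|N$ incidences.

**Lemma 6.** *Every nonempty set $X$ has area at most $3N/4$. If equality holds, the edges $e$ with $y_e$ constant on $X$ form a triangle.*

*Proof.* Let $E_X$ be the set of these edges, so that $|\Sigma(X)|=|E_X|$. Let a spanning forest of $E_X$ have $k$ edges. Then $|E_X|\le k(k+1)/2$, with equality only if $E_X$ is a complete graph on $k+1$ vertices.

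We bound $|X|$ by the usual orthogonality argument [14]. For each forest edge, let $\chi_e=\pm(-1)^{y_e}$, with the sign chosen so that $\chi_e=1$ on $X$. The products of at most three distinct $\chi_e$ are orthonormal under the uniform distribution. Their number is

$$D=\sum_{i=0}^3\binom ki=\frac{(k+1)(k^2-k+6)}6.$$

Their sum has mean square $D$ and equals $D$ on $X$. Hence $|X|\le N/D$, and

$$|X|\,|E_X|\le\frac{3k}{k^2-k+6}\,N\le\frac34N.$$

The last inequality is equivalent to $(k-2)(k-3)\ge0$. Equality throughout requires a complete graph on three or four vertices, and a tripartite graph has none on four. ∎

Suppose that $E$ has a partition into triangles. The three bits of each triangle divide the retina into four sets of $N/4$ points. Each set is its own hull, and every pattern is the union of two such sets.

Two triangles of the partition share at most one vertex, so two edges from each form a forest. Sets from different triangles therefore meet in $N/16$ points. We obtain $4|E|/3$ features of type $(2,N/4,N/16)$. They have separation 2, and by Lemma 6 they form a minimal set.

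Conversely, suppose that some set has at most $4|E|/3$ features. By Lemma 6, each feature has area $3N/4$ and determines a triangle, and no incidence is covered twice. Fix a retinal point. It lies in exactly one of the two patterns of each edge. Hence the triangles of the features containing this point partition $E$.

An algorithm as in Theorem 3(b), stopped at its time bound and followed by a check of its output, would thus decide whether the partition exists. ∎

## APPENDIX B

## CONVERGENCE PROOF FOR THE BRANCHING ALGORITHM

We first construct the schedules of Lemma 3. We then prove Lemma 4 by following one target through the algorithm and by counting states.

### Part 1. Existence of schedules

*Case (a): $\delta<1/16$.* Put $\epsilon=\delta$, $p_0=15\delta$, and $p_1=1-\delta$. With $v=\max(1-p,\delta)$, let $\lambda(p)$ be the power of $1/2$ in $(v/8,v/4]$. Then

$$g_-(p)\le v(1+p/4)(8/v)^\delta.\tag{B-1}$$

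If $p\le p_0$, then $g_+(p)\le16\delta$.

If $p\ge p_1$, then $v=\delta$. Since $(8/\delta)^\delta\le128^{1/16}<2$, we get $g_-(p)\le2.5\,\delta$.

If $p_0<p<p_1$, then $v=1-p$ and $\delta<p/15$. Put $\ell=\ln(1/v)$, so that $\ell\ge p$. From (B-1),

$$\ln g_-(p)\le-(1-\delta)\ell+\frac p4+\delta\ln8\le-\Bigl(\frac{15}{16}-\frac14-\frac{\ln8}{15}\Bigr)\ell\le-\frac\ell2 .$$

Thus $g_-(p)^2\le1-p$. Also $g_+(p)\le p(1+v/15)$, so

$$g_+(p)^2\le p(1-v)(1+v/15)^2\le p\,e^{-v+2v/15}\le p.$$

Adding these bounds gives (3) with $c=2$.

*Case (b): $\delta<\tau<1$.* Choose rational numbers $p_0\in(\delta,\tau)$ and $0<\epsilon\le\tau-p_0$. The function $(1-p_0+\lambda p_0)\lambda^{-\delta}$ equals 1 at $\lambda=1$, and its derivative there is $p_0-\delta>0$. It therefore takes a value $\beta<1$ at some rational $\lambda_1\in(0,1)$.

Choose a rational $\lambda_2\in(0,1-p_0)$ with $2\lambda_2^{1-\delta}\le\tau$, and put $p_1=1-\lambda_2$. Use the multiplier $\lambda_1$ for $p<p_1$, and $\lambda_2$ otherwise.

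The first and last conditions in (3) follow at once. For $p_0<p<p_1$,

$$g_-(p)\le\beta<1,\qquad g_+(p)\le1-(1-\epsilon)\lambda_2<1.$$

The middle condition therefore holds for large $c$. ∎

### Part 2. Every target is reported

Fix a target $T$. Call a state *correct* if

1. its answers agree with $\Sigma(T)$;
2. its units cover $T$; and
3. $\prod_{x\in T}w(x)\ge1$, where $w(x)$ is the weight of the unit containing $x$.

The initial state is correct. A true answer YES keeps every point of $T$ and leaves its weight unchanged. For a true answer NO, at most $\delta a$ points of $T$ lie in units contained in $Q$. The product of their weights over all of $T$ is then multiplied by at least $\lambda^{\delta a}\lambda^{-\delta a}=1$. Thus true answers preserve correctness.

Since $L\ge a$, the number of points of $T$ in a unit is at most the unit's bulk. In a correct state, the inequality of arithmetic and geometric means gives

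$$W\ge\sum_{x\in T}w(x)\ge a.\tag{B-2}$$

Hence a correct state is never discarded.

Under Rule 2, one of its two successors is correct. Under Rule 3, either the report is $\Sigma(T)$, or it is wrong about some unanswered pattern, and the corresponding successor is correct. Each step answers a new pattern. After at most $M$ steps, therefore, $\Sigma(T)$ is reported.

### Part 3. The number of states

Write $p=p(Q)$. An answer NO changes the mass to $g_-(p)W$. An answer YES keeps the units inside $Q$, and replaces each other patch by at most $\Lambda\le\epsilon L$ points of the same weight. The new mass is then at most $g_+(p)W$.

Call a surviving state *marked* if it makes a report or has no surviving successor. We claim that a surviving state of mass $sa$, together with its descendants, includes at most $B(s)$ marked states. Here $s\ge1$, and $B$ is nondecreasing with $B(s)\ge1$. Put

$$j=\lfloor\log s/\log(1/\tau)\rfloor$$

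and use induction on the number of unanswered patterns. If no successor survives, the count is 1. Otherwise there are two cases.

*Case (a): Rule 2 applies.* The state itself is not marked. By (3), both $g_+(p)$ and $g_-(p)$ are at most 1. The surviving successors therefore contribute at most

$$\bigl(g_+(p)^c+g_-(p)^c\bigr)s^c(M+1)^j\le B(s).$$

*Case (b): Rule 3 applies.* Each successor comes from a YES with $p\le p_0$ or a NO with $p\ge p_1$. By (3), its mass is at most $\tau sa$. Since some successor survives, $\tau s\ge1$, and so $j\ge1$. The count is at most

$$1+Ms^c(M+1)^{j-1}\le B(s).$$

This proves the claim, and with it the bound on reports. Every surviving state lies on a path from the initial state to a marked state, and a path contains at most $M+1$ states. Lemma 4 follows. ∎

### Part 4. Arithmetic

In the proof of Theorem 2, $\delta=\mu/\nu$ is rational, with $\nu$ constant or at most $N$. The multipliers are rational numbers of $O(\log N)$ bits.

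Store each weight as $w_0\Pi^{-\delta}$. Here $\Pi$ is the product of all multipliers used on the path, and $w_0$ is a product of at most $M$ multipliers. The common factor $\Pi^{-\delta}$ cancels in $p(Q)$. If $W=W_0\Pi^{-\delta}$, the test $W<a$ becomes $W_0^\nu<a^\nu\Pi^\mu$.

All tests are thus exact computations on numbers of polynomial length. Each state has at most $\max(2,M)$ successors, so the work per state is polynomial.
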